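# Structured Optimal Policies and Value Iteration for General MDPs with Unbounded Costs, without Compactness or Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gupta and Mahajan proved that value iteration converges, and that a structured optimal policy exists, in a general Markov decision process (MDP) with an inf-compact cost, a continuous transition kernel and a stable policy. We show that the compactness and continuity assumptions can both be removed when the structured class of value functions is convex. The existence of one-stage minimizers already forces the Bellman operator to commute with bounded increasing limits. The stable policy is replaced by a growth bound that is also necessary, and the general form of our theorem contains theirs. The result extends to costs unbounded from below and to robust and risk-averse MDPs. For nonconvex classes, we prove that under the same growth bound a structured optimal policy exists if and only if the optimal value function is Borel. Counterexamples show that none of the remaining structural assumptions can be dropped.

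## 1. Introduction

Many applications of dynamic programming rest on the optimality of a linear, monotone or threshold policy. To prove such a result, one finds a class $\mathcal V$ of value functions that the Bellman operator preserves, and on which the one-stage problem is solved by a policy from a class $\Pi$. This settles every finite horizon. Under contraction-type conditions, the structure passes to the infinite horizon [14].

With unbounded costs there may be no contraction, and value iteration can converge to a function strictly below the optimal value [18]. The obstacle is the interchange

$$
\lim_{k\to\infty}\ \inf_a q_k(s,a)=\inf_a\ \lim_{k\to\infty}q_k(s,a) \tag{1.1}
$$

for the increasing sequence of Q functions $q_k$.

The usual remedy is compactness. Bertsekas and Shreve [1, Proposition 9.17] assume that the sublevel sets of $q_k(s,\cdot)$ are compact. The works [2, 3, 16] combine compactness assumptions on the costs or actions with continuity of the transition kernel. Another approach restricts long-run behavior, through the bridging conditions of Whittle [19] and Yu [20], or through global stability of every policy operator, as in Peng, Stachurski and Yang [13]. The last paper obtains convergence from above. Without such conditions, the optimal value is reached by transfinite iteration [8, 9].

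Gupta and Mahajan [4] recently formulated structured MDPs on Polish spaces in terms of linear operators on weighted spaces. Their main result [4, Theorem 4.1] states that value iteration converges within $\mathcal V$ to the optimal value function and that $\Pi$ contains an optimal policy. Besides structured minimizers and closure of $\mathcal V$ under bounded increasing limits, it requires an inf-compact cost, a kernel that is continuous in an integral probability metric, and a stable policy. Our aim is to obtain the same conclusion from the structural assumptions and a growth bound.

### 1.1. Motivating Applications

**Infinite-dimensional states.** A real-valued inf-compact cost forces the state space to be $\sigma$-compact. This excludes every infinite-dimensional Banach space, and hence the natural state spaces for the flow control problems that motivate [4].

**Singular costs and switching dynamics.** If some control directions are free, the cost has unbounded sublevel sets. If the coefficients jump with an exogenous mode, the kernel need not be continuous.

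**Robust and risk-averse control.** Here the expectation is replaced by a supremum over models. The Bellman operator is then in general neither concave nor convex.

### 1.2. Contributions

Our main result is Theorem 4.1. Suppose that $\mathcal V$ is convex, is closed under bounded increasing limits, is preserved by the Bellman operator, and admits structured minimizers. Then the full conclusion of [4, Theorem 4.1] holds if and only if the value iterates are bounded in the weighted norm. The cost and the kernel need only be measurable. The familiar classes of quadratic, monotone, convex, submodular and $L$-Lipschitz functions are all convex sets. We prove the theorem under a condition implied both by convexity and by the hypotheses of [4], so that [4, Theorem 4.1] is a special case.

Theorem 4.3 gives a necessary and sufficient condition for existence when $\mathcal V$ is not convex. Theorems 4.4 and 4.5 treat costs unbounded from below and robust models.

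The idea that attainment can substitute for compactness comes from James's theorem [5] and Simons' inequality [17]. It has been used to prove order continuity of convex risk measures and of monotone convex functions on vector spaces [6, 12]; see also [11]. We are not aware of an earlier use of it for (1.1). In our setting, minimizers exist only on a set that may have no interior, the Q functions are unbounded in the action, and the robust Bellman operator is not concave. We therefore prove a version for monotone functionals that assumes neither concavity nor convexity (Lemma 2.2).

### 1.3. Notation

We write $\mathbb N=\{0,1,\dots\}$ and $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$, and $\omega_1$ is the first uncountable ordinal. The Borel probability measures on $\mathcal X$, with the weak topology, form the space $\mathcal P(\mathcal X)$, and $\langle v,\mu\rangle=\int v\,d\mu$. Limits of functions and inequalities between them are pointwise.

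### 1.4. Organization

Section 2 states the technical tools. Section 3 introduces the model and establishes (1.1). Section 4 contains the existence theorems, Section 5 the counterexamples, and Section 6 concludes. The two longer proofs are in the appendices.

## 2. Technical Background

### 2.1. Weighted Spaces and Mixtures

Fix a Polish space $\mathcal S$ and a Borel weight $w:\mathcal S\to[1,\infty)$. Let $\mathcal F$ be the space of Borel functions with $\|v\|=\sup_s|v(s)|/w(s)<\infty$, and let $\mathcal F_+$ be its nonnegative cone. A sequence $(u_k)$ in $\mathcal F$ is *bounded increasing* if $u_0\le u_1\le\cdots$ and $\sup_k\|u_k\|<\infty$. Its limit is denoted by $u_\infty$.

**Definition 2.1 (Mixtures).** A *mixture* of a bounded increasing sequence $(u_k)$ is a function $\sum_{k\in\overline{\mathbb N}}\lambda_ku_k$, where $\lambda_k\ge0$ and $\sum_{k\in\overline{\mathbb N}}\lambda_k=1$.

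The next lemma is the main new tool.

**Lemma 2.2.** *Let $\mathcal C$ be the set of mixtures of a bounded increasing sequence $(u_k)$ in $\mathcal F_+$. Suppose that $F:\mathcal C\to\mathbb R$ has the following properties.*

1. *If $u\le u'$, then $F(u)\le F(u')$.*
2. *If $u\le u'$, then $x\mapsto F(u+x(u'-u))$ is continuous on $[0,1]$.*
3. *For each $h\in\mathcal C$ there is a sequence $\epsilon_n\to0$ such that, for all $h'\in\mathcal C$, $t>0$ and $n\in\mathbb N$,*
$$
h'\le h+t(u_\infty-u_n)\quad\Longrightarrow\quad F(h')\le F(h)+t\epsilon_n .
$$

*Then $F(u_k)\to F(u_\infty)$.*

*Proof.* See Appendix A. ∎

### 2.2. Well-Founded Relations

A relation $\prec$ is *well-founded* if there is no infinite sequence with $z_{n+1}\prec z_n$ for all $n$. Its ordinal rank function is defined by $\operatorname{rk}(z)=\sup\{\operatorname{rk}(z')+1:z'\prec z\}$. The following classical result is used only for Theorem 4.3.

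**Theorem 2.3 ([7, Theorem 31.1]).** *The ranks of an analytic well-founded relation on a Polish space are bounded by a countable ordinal.*

## 3. Problem Formulation

The MDP $(\mathcal S,\mathcal A,\mathcal K,P,c,\gamma)$ consists of:

- Polish state and action spaces $\mathcal S$ and $\mathcal A$;
- a Borel set $\mathcal K\subset\mathcal S\times\mathcal A$ of feasible pairs, with nonempty sections $\mathcal K(s)$;
- a Borel kernel $P:\mathcal K\to\mathcal P(\mathcal S)$;
- a Borel cost $c:\mathcal K\to\mathbb R$, which is nonnegative except in Section 4.3;
- a discount factor $\gamma\in(0,1]$ (the case $\gamma=0$ is trivial).

A *policy* is a Borel kernel $\pi:\mathcal S\to\mathcal P(\mathcal A)$ with $\pi(\mathcal K(s)|s)=1$, applied at every stage. A *strategy* $\sigma$ is a sequence of feasible Borel kernels that may depend on the history. Put

$$
v_\sigma(s)=\mathbb E^\sigma_s\sum_{t\ge0}\gamma^tc(s_t,a_t),\qquad v^*(s)=\inf_\sigma v_\sigma(s).
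$$

A policy $\pi$ is *optimal* if $v_\pi=v^*$. It then minimizes $\langle v_\sigma,\rho\rangle$ for every initial distribution $\rho$. We fix a class $\Pi$ of structured policies and a class $\mathcal V\subset\mathcal F$ of structured value functions.

**Example 1 (Switched singular regulator).** Let $s=(x,y)\in\mathbb R^n\times\mathcal Y$, where $\mathcal Y$ is Polish, and let $\mathcal K(s)=\mathbb R^m$. The mode $y_t$ is an uncontrolled Markov chain with a Borel kernel, and

$$
x_{t+1}=A(y_t)x_t+B(y_t)a_t,\qquad c(s,a)=|C(y)x+D(y)a|^2 .
$$

The four matrix functions are bounded and Borel, with no rank conditions. Take $w(s)=1+|x|^2$. Let $\mathcal V$ consist of the functions $x^\top X(y)x$ with $X$ bounded, Borel and positive semidefinite. Let $\Pi$ consist of the policies $a=-K(y)x$ with $K$ Borel.

### 3.1. Preliminaries

Whenever the integrals are defined, put $[\mathbf Pv](s,a)=\int v(s')P(ds'|s,a)$ and

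$$
[\mathbf T_\pi v](s)=\int[c+\gamma\mathbf Pv](s,a)\,\pi(da|s),\qquad
[\mathbf Tv](s)=\inf_{a\in\mathcal K(s)}[c+\gamma\mathbf Pv](s,a).
$$

These operators are monotone, and $v_\pi=\lim_k\mathbf T_\pi^k0$. We record a standard verification argument.

**Lemma 3.1.** *Let $v\in\mathcal F_+$ satisfy $v\le v^*$. Then $\mathbf Tv\le v^*$. If also $\mathbf T_\pi v\le v$ for a policy $\pi$, then $v=v_\pi=v^*$.*

*Proof.* After the first transition, a strategy $\sigma$ continues as another strategy, whose cost from $s_1$ is at least $v(s_1)$. Hence $v_\sigma(s)\ge\mathbb E_s^\sigma[c(s,a_0)+\gamma v(s_1)]\ge[\mathbf Tv](s)$. For the second assertion, $\mathbf T_\pi^k0\le\mathbf T_\pi^kv\le v$, so $v_\pi\le v\le v^*\le v_\pi$. ∎

### 3.2. Main Assumptions and Their Implications

**Assumption 1 (Well-posedness).** The cost is nonnegative, and $[\mathbf Pw](s,a)<\infty$ for each $(s,a)\in\mathcal K$.

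**Assumption 2 (Structured selectors).** We have $0\in\mathcal V\subset\mathcal F_+$. For every $v\in\mathcal V$, the function $\mathbf Tv$ lies in $\mathcal V$ and equals $\mathbf T_\pi v$ for some $\pi\in\Pi$.

**Assumption 3 (Bounded increasing limits).** The limit of every bounded increasing sequence in $\mathcal V$ lies in $\mathcal V$.

**Example 1 (continued).** The class $\mathcal V$ is convex, Assumption 1 is clear, and Assumption 3 follows by polarization. For $v\in\mathcal V$, we can write $c+\gamma\mathbf Pv=|G(y)x+H(y)a|^2$ with $G$ and $H$ bounded and Borel. The pseudoinverse $H^+$ is Borel, and $a=-H^+Gx$ is a minimizer. The minimum $|(I-HH^+)Gx|^2$ lies in $\mathcal V$, so Assumption 2 holds.

The next assumption lets us treat convex classes and the setting of [4] together.

**Assumption 4 (Attainment on mixtures).** If $u$ is a mixture of a bounded increasing sequence in $\mathcal V$, then the infimum defining $[\mathbf Tu](s)$ is attained for every $s$.

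**Lemma 3.2.** *Under Assumptions 1–3, each of the following conditions implies Assumption 4.*

1. *The class $\mathcal V$ is convex.*
2. *For each $s$, the function $c(s,\cdot)$ has compact sublevel sets, and $[\mathbf Pv](s,\cdot)$ is lower semicontinuous for every $v\in\mathcal V$.*

*Proof.* Let $u=\sum_{k\in\overline{\mathbb N}}\lambda_ku_k$. In the first case, the functions $\sum_k\lambda_ku_{\min(k,n)}$ are finite convex combinations of elements of $\mathcal V$, and they increase to $u$ as $n\to\infty$. Thus $u\in\mathcal V$. If $\mathbf T_\pi u=\mathbf Tu$, then $\pi(\cdot|s)$-almost every action attains the infimum.

In the second case, $u_k\in\mathcal V$ for all $k\in\overline{\mathbb N}$. Hence $\mathbf Pu=\sum_k\lambda_k\mathbf Pu_k$ is nonnegative and lower semicontinuous in the action. It follows that $[c+\gamma\mathbf Pu](s,\cdot)$ has compact sublevel sets and attains its infimum. ∎

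We can now prove the interchange (1.1). The statement concerns a single state and uses no topology on the actions.

**Theorem 3.3.** *Let Assumption 1 hold, let $(u_k)$ be a bounded increasing sequence in $\mathcal F_+$, and fix $s\in\mathcal S$. If the infimum defining $[\mathbf Tu](s)$ is attained for every mixture $u$ of $(u_k)$, then*

$$
\lim_{k\to\infty}[\mathbf Tu_k](s)=[\mathbf Tu_\infty](s).
$$

*Proof.* We use only two properties of each functional $v\mapsto[\mathbf Pv](s,a)$ on $\mathcal F_+$:

- (P1) It is finite, monotone, positively homogeneous and subadditive.
- (P2) It tends to zero along every sequence that decreases to zero.

Both follow from Assumption 1, the second by dominated convergence. We verify the three properties in Lemma 2.2 for $F(u)=[\mathbf Tu](s)$.

*Step 1.* By (P1), $F$ is finite and monotone.

*Step 2.* Let $u\le u'$ be mixtures. Put $d=u'-u$ and $\psi(x)=F(u+xd)$, and let $0\le x<y\le1$. Since $u\ge0$, we have $u+xd\ge(x/y)(u+yd)$. Together with $c\ge0$ and (P1), this gives

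$$
(x/y)\,\psi(y)\le\psi(x)\le\psi(y).
$$

So $\psi$ is left-continuous. If $a$ is a minimizing action for $u+xd$, then

$$
\psi(x)\le\psi(y)\le\psi(x)+\gamma(y-x)[\mathbf Pd](s,a).
$$

So $\psi$ is also right-continuous.

*Step 3.* Let $a$ be a minimizing action for a mixture $h$, and put $\epsilon_n=\gamma[\mathbf P(u_\infty-u_n)](s,a)$. Then $\epsilon_n\to0$ by (P2). If $h'\le h+t(u_\infty-u_n)$, then (P1) gives

$$
F(h')\le[c+\gamma\mathbf Ph'](s,a)\le[c+\gamma\mathbf Ph](s,a)+t\epsilon_n=F(h)+t\epsilon_n .
$$

Lemma 2.2 now applies. ∎

## 4. Existence of an Optimal Structured Policy

### 4.1. Value Iteration and the Main Theorem

Let $v_0=0$ and $v_{k+1}=\mathbf Tv_k$.

**Theorem 4.1.** *Let Assumptions 1–3 hold. Suppose that $\mathcal V$ is convex or, more generally, that Assumption 4 holds. Then the following are equivalent.*

1. *$\sup_k\|v_k\|<\infty$.*
2. *$v^*\le\kappa w$ for some constant $\kappa$.*
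3. *The iterates $v_k$ lie in $\mathcal V$ and increase to $v^*$, the function $v^*$ lies in $\mathcal V$, and $\Pi$ contains an optimal policy.*

*Proof.* Since $v_1\ge0=v_0$, induction using Assumption 2 and Lemma 3.1 shows that $v_k\in\mathcal V$ and $v_k\le v_{k+1}\le v^*$. Hence statement 2 implies statement 1. Statement 3 implies statement 2 because $\mathcal V\subset\mathcal F$.

Suppose that statement 1 holds. By Assumption 3, the limit $v_\infty$ lies in $\mathcal V$, and $v_\infty\le v^*$. Assumption 4 holds, in the convex case by Lemma 3.2. Theorem 3.3 therefore applies at every state and gives

$$
\mathbf Tv_\infty=\lim_k\mathbf Tv_k=v_\infty .
$$

By Assumption 2, there is $\pi^*\in\Pi$ with $\mathbf T_{\pi^*}v_\infty=v_\infty$. Lemma 3.1 yields $v_\infty=v_{\pi^*}=v^*$. ∎

**Remark 4.2.** Theorem 4.1 contains [4, Theorem 4.1]. To see this, take $\mathcal V$ to be the nonnegative part of the class used there.

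- Assumption 1 holds because $\mathbf P$ maps $\mathcal F$ into a space of real-valued functions in [4].
- In [4], structured selectors are postulated for inf-compact Q functions. Steps 1–3 of the proof there show that $c+\gamma\mathbf Pv$ is of this kind for $v\in\mathcal V$, and so establish our Assumption 2.
- Assumption 3 is Assumption 5 of [4].
- The continuity assumption in [4] makes $\mathbf Pv$ continuous for $v\in\mathcal V$. The second part of Lemma 3.2 then gives Assumption 4.
- A stable policy has $v_\pi\in\mathcal F$, which gives statement 2.

Unlike [1, 2], and like [4], we require finite Q functions. Example 4 shows that Theorem 3.3 is false without this requirement.

**Example 1 (continued).** Suppose that the finite-horizon values are bounded by a common multiple of $1+|x|^2$. Then the generalized Riccati recursion converges to $v^*$, and a mode-dependent linear policy is optimal among all strategies.

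**Example 2 (Convex control on Hilbert spaces).** Let $\mathcal S$ and $\mathcal A$ be separable Hilbert spaces, with $\mathcal K=\mathcal S\times\mathcal A$ and $w(s)=1+|s|^2$. Let $s_{t+1}=As_t+Ba_t+\xi_t$, where $A$ and $B$ are bounded and the noise is i.i.d. and square integrable. Suppose that $c\ge0$ is continuous, that $c(\cdot,0)\in\mathcal F$, and that $c(s,a)-\eta|a|^2$ is convex for some $\eta>0$.

Let $\mathcal V$ consist of the convex functions in $\mathcal F_+$, and let $\Pi$ be the deterministic policies. For $v\in\mathcal V$, both $\mathbf Pv$ and $\mathbf Tv$ are convex with at most quadratic growth, hence continuous. By strong convexity, every minimizing sequence of actions converges to the unique minimizer. Choosing the first $1/n$-minimizer from a fixed dense sequence exhibits this minimizer as a limit of Borel maps. Thus Theorem 4.1 applies, although no real-valued cost is inf-compact when $\mathcal S$ is infinite-dimensional.

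### 4.2. Nonconvex Structured Spaces

Without Assumption 4, value iteration may fail to converge to $v^*$. The existence question still has an exact answer.

**Theorem 4.3.** *Let Assumptions 1–3 hold, and suppose that $v^*\le\kappa w$ for some $\kappa$. The following are equivalent.*

1. *$v^*\in\mathcal V$.*
2. *$\Pi$ contains an optimal policy.*
3. *$v^*$ is Borel measurable.*

*All three hold if $\mathbf Pv$ is lower semicontinuous on $\mathcal K$ for every $v\in\mathcal V$.*

*Proof.* See Appendix B. ∎

In particular, under these hypotheses, if any strategy is optimal from every state, then so is a structured policy. The last assertion shows that, given the selectors, the existence part of [4, Theorem 4.1] does not need inf-compactness even when $\mathcal V$ is not convex.

### 4.3. Reward Shaping and Costs Unbounded from Below

Potential-based shaping was introduced in [10]. Its extension to general MDPs in [4] requires the shaped cost to be inf-compact. Theorem 4.1 makes this unnecessary, and so shaping can be used to handle costs that are unbounded in both directions.

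**Theorem 4.4.** *Let Assumptions 1–3 hold without the sign restrictions on $c$ and $\mathcal V$, and let $\mathcal V$ be convex. Let $\Phi\in\mathcal V$ satisfy $\Phi\le0$, $\Phi\le\mathbf T\Phi$ and $\sup_k\|\mathbf T^k\Phi\|<\infty$. Suppose that, for all $\sigma$ and $s$, the numbers $\gamma^t\mathbb E^\sigma_s|\Phi(s_t)|$ are finite and tend to zero. Then*

$$
v_\sigma(s):=\lim_{n\to\infty}\mathbb E^\sigma_s\sum_{t<n}\gamma^tc(s_t,a_t)
$$

*exists in $(-\infty,\infty]$. Moreover, $\mathbf T^k0\to v^*\in\mathcal V$, and $\Pi$ contains an optimal policy.*

*Proof.* The cost $\tilde c=c+\gamma\mathbf P\Phi-\Phi$ is nonnegative. Its Bellman operator satisfies $\tilde{\mathbf T}(v-\Phi)=\mathbf Tv-\Phi$, with the same minimizing actions. Also, $v\ge\Phi$ implies $\mathbf Tv\ge\Phi$. Hence the convex class $\{v-\Phi:v\in\mathcal V,\ v\ge\Phi\}$ satisfies Assumptions 2 and 3 for $\tilde c$. The iterates $\tilde{\mathbf T}^k0=\mathbf T^k\Phi-\Phi$ are bounded, so statement 3 of Theorem 4.1 holds for the shaped problem. Telescoping gives

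$$
\mathbb E^\sigma_s\sum_{t<n}\gamma^tc(s_t,a_t)=\mathbb E^\sigma_s\sum_{t<n}\gamma^t\tilde c(s_t,a_t)+\Phi(s)-\gamma^n\mathbb E^\sigma_s\Phi(s_n),
$$

and therefore $v_\sigma=\tilde v_\sigma+\Phi$. It follows that $\mathbf T^k\Phi\uparrow v^*\in\mathcal V$ and that some $\pi^*\in\Pi$ is optimal. Finally,

$$
[\mathbf T^k\Phi](s)\le[\mathbf T^k0](s)\le\mathbb E_s^{\pi^*}\sum_{t<k}\gamma^tc(s_t,a_t),
$$

and both bounds tend to $v^*(s)$. ∎

### 4.4. Robust and Risk-Averse MDPs

Given nonempty sets $\mathcal U(s,a)\subset\mathcal P(\mathcal S)$, replace $\mathbf P$ in the definitions of $\mathbf T_\pi$ and $\mathbf T$ by

$$
[\mathbf Rv](s,a)=\sup_{p\in\mathcal U(s,a)}\langle v,p\rangle .
$$

Assume that $\mathbf Rv$ is Borel for every Borel $v:\mathcal S\to[0,\infty]$. Following the nested formulation of [15], assign to a Markov strategy $\sigma=(\pi_0,\pi_1,\dots)$ the cost $v_\sigma=\lim_n\mathbf T_{\pi_0}\cdots\mathbf T_{\pi_n}0$. Let $v^*$ be the infimum of these costs.

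**Theorem 4.5.** *Suppose that $\mathbf Rd_k\downarrow0$ whenever $d_k\downarrow0$ in $\mathcal F_+$. Then Theorems 3.3 and 4.1 hold with $\mathbf R$ in place of $\mathbf P$.*

*Proof.* The operator $\mathbf R$ satisfies (P1) and (P2), so the proof of Theorem 3.3 is unchanged. Monotone convergence gives $v_\sigma=\mathbf T_{\pi_0}v_{\sigma'}$, where $\sigma'=(\pi_1,\pi_2,\dots)$. Thus $0\le v\le v^*$ implies $v_\sigma\ge\mathbf T_{\pi_0}v\ge\mathbf Tv$, which is the first assertion of Lemma 3.1. Its second assertion, the first part of Lemma 3.2, and the proof of Theorem 4.1 do not use linearity of $\mathbf P$. ∎

For example, the average value-at-risk at level $\alpha\in(0,1]$ corresponds to $\mathcal U(s,a)=\{p:p\le\alpha^{-1}P(\cdot|s,a)\}$. Here $\mathbf Rv\le\alpha^{-1}\mathbf Pv$ for $v\ge0$, so (P1) and (P2) hold whenever $\mathbf Pw$ is finite.

## 5. Necessity of the Assumptions

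One model, in the spirit of the examples in [9, 18], shows that convexity, closure and attainment are each needed.

**Example 3.** Let $\mathrm{Tr}$ be the Polish space of trees on $\mathbb N$, that is, of sets of finite sequences closed under taking initial segments. The set $\mathrm{WF}$ of trees with no infinite branch is not Borel [7, Theorem 27.1]. For $\tau\in\mathrm{Tr}$ and $n\in\mathbb N$, put $\tau_n=\{b:(n,b)\in\tau\}$.

Let $\gamma<1$ and $\mathcal S=(\mathrm{Tr}\times\mathbb N)\cup\{\partial\}$, where $\partial$ is absorbing and cost-free. At $(\tau,t)$, the agent may stop, pay $\gamma^{-t}$ and move to $\partial$. If $\tau\ne\emptyset$, it may instead choose $n\in\mathbb N$ and move to $(\tau_n,t+1)$ at no cost. Take $w(\tau,t)=\gamma^{-t}$ and $w(\partial)=1$, and let $\Pi$ be the deterministic policies. Assumption 1 holds. The policy that always stops is even spectrally stable in the sense of [4], since its discounted transition operator has spectral radius $\gamma$.

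Starting from $(\tau,t)$, stopping at any time has discounted cost $\gamma^{-t}$, and it can be avoided exactly when $\tau$ has an infinite branch. Hence

$$
v^*(\tau,t)=\gamma^{-t}\,\mathbf 1\{\tau\in\mathrm{WF}\}.
$$

Thus $v^*\le w$, but $v^*$ is not Borel, so no policy is optimal. If $\tau\in\mathrm{WF}$ has nodes of every length, then $v_k(\tau,t)=0$ for all $k$. Value iteration therefore fails as well.

Consider functions $v=wf$, where $f:\mathcal S\to[0,1]$ is Borel and $f(\partial)=0$. Then $\mathbf Tv=w\tilde f$, where $\tilde f(\partial)=0$, $\tilde f(\emptyset,t)=1$, and $\tilde f(\tau,t)=\inf_nf(\tau_n,t+1)$ otherwise. If $f$ takes finitely many values, the first minimizing action defines a Borel selector. There are three natural choices of $\mathcal V$.

- With $f$ taking values in $\{0,1\}$, Assumptions 2 and 3 hold, but $\mathcal V$ is not convex.
- With $f$ taking finitely many values, $\mathcal V$ is convex and Assumption 2 holds, but Assumption 3 fails.
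- With $f$ unrestricted, $\mathcal V$ is convex, $\mathbf T\mathcal V\subset\mathcal V$ and Assumption 3 holds, but exact minimizers need not exist.

The next example shows that $\mathbf Pw<\infty$ cannot be removed from Theorem 3.3.

**Example 4.** Let $\gamma=1$ and $\mathcal S=\{o,\partial,1,2,\dots\}$. At $o$, one action costs $2$ and leads to $\partial$. The other actions are the sequences $x=(x_j)_{j\ge1}$ in $(0,1]$ with $j^{-2}\log x_j\to0$. Such an action costs $\sum_j2^{-j}(1-x_j)^2$. It leads to $j$ with probability $2^{-j}x_j^2$, and to $\partial$ with the remaining probability. Put $w(j)=e^{j^2}$ and $u_k(j)=w(j)\mathbf 1\{j\le k\}$, with $w=1$ and $u_k=0$ at $o$ and $\partial$.

For a mixture $u$, the Q value of $x$ is

$$
\sum_j2^{-j}\big[(1-x_j)^2+u(j)x_j^2\big].
$$

If $j^{-2}\log(1+u(j))\to0$, the termwise minimizer $x_j=1/(1+u(j))$ is feasible and has value below $1$. Otherwise $u(j)\ge e^{\eta j^2}$ infinitely often for some $\eta>0$. Every feasible $x$ then has infinite value, and the action of cost $2$ is optimal. So the infimum is always attained, yet $[\mathbf Tu_k](o)<1$ for all $k$ and $[\mathbf Tu_\infty](o)=2$.

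## 6. Conclusion

For a convex class of value functions closed under bounded increasing limits, a structured solution of the one-stage problem and a growth bound suffice for the infinite-horizon problem. Value iteration converges and a structured policy is optimal, with no compactness or continuity assumption. For nonconvex classes, the only further obstruction to existence is non-Borel measurability of the optimal value.

The proof gives no rate of convergence. It also leaves open whether attainment can replace compactness for the average cost criterion, where the relevant sequences are not monotone.

## Appendix A. Proof of Lemma 2.2

Call $(g,t)$ a *cell* if $0<t\le1$ and $g\in(1-t)\mathcal C$. Since $\mathcal C$ is convex, $g+tu\in\mathcal C$ for every $u\in\mathcal C$. Define

$$
D(g,t)=F(g+tu_\infty)-\sup_{k\in\mathbb N}F(g+tu_k).
$$

Suppose that the conclusion fails. By monotonicity, there is $\delta>0$ with $D(0,1)>\delta$. Call a cell *steep* if $D(g,t)>\delta t$, so that $(0,1)$ is steep. We first show that a steep cell can be refined to another steep cell while lowering the value $F(g+tu_\infty)$ by a definite amount.

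**Lemma A.1.** *Let $(g,t)$ be steep and let $n\in\mathbb N$. There exist an integer $k\ge n$ and numbers $0\le r<r'\le(r+t)/2$ such that*

$$
g'=g+(t-r')u_k+ru_\infty,\qquad t'=r'-r
$$

*define a steep cell, and*

$$
F(g+tu_\infty)-F(g'+t'u_\infty)\ge\tfrac{\delta}{2}(t-r). \tag{A.1}
$$

*Proof.* For $x\in[0,t]$ and $j\in\mathbb N$, put

$$
\varphi_j(x)=F\big(g+(t-x)u_j+xu_\infty\big)-\delta x,\qquad \varphi=\sup_j\varphi_j .
$$

By properties 1 and 2, the functions $\varphi_j$ are continuous, increase with $j$, and are bounded above by $F(g+tu_\infty)$. Thus $\varphi$ is finite and lower semicontinuous, and it has a largest minimizer $r\in[0,t]$. Steepness says that $\varphi(t)>\varphi(0)$. Hence $r<t$ and $\varphi(t)>\varphi(r)$.

Let $y=(r+t)/2$. Since $\varphi(y)>\varphi(r)$, there is $k\ge n$ with $\varphi_k(y)>\varphi(r)$. Then

$$
\varphi_k(r)\le\varphi(r)<\min\{\varphi_k(y),\varphi(t)\}\le\varphi_k(y).
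$$

By the intermediate value theorem, $\varphi_k$ equals this minimum at some $r'\in(r,y]$. Therefore

$$
\varphi(r)<\varphi_k(r')\le\varphi(t). \tag{A.2}
$$

The weights in $g'$ sum to $1-t'$, so $(g',t')$ is a cell. Since $g'+t'u_\infty=g+(t-r')u_k+r'u_\infty$, we have

$$
F(g'+t'u_\infty)=\varphi_k(r')+\delta r'. \tag{A.3}
$$

For $j\ge k$ we have $g'+t'u_j\le g+(t-r)u_j+ru_\infty$, and so $\sup_jF(g'+t'u_j)\le\varphi(r)+\delta r$. With (A.2) and (A.3), this gives

$$
D(g',t')\ge\varphi_k(r')-\varphi(r)+\delta t'>\delta t'.
$$

Finally, the left side of (A.1) equals $\varphi(t)-\varphi_k(r')+\delta(t-r')$. By (A.2) and $r'\le y$, this is at least $\delta(t-r)/2$. ∎

Start from $(g_0,t_0)=(0,1)$. At step $n$, apply Lemma A.1 to $(g_n,t_n)$ and $n$, obtaining $k_n\ge n$, numbers $r_n<r_n'$, and the next cell $(g_{n+1},t_{n+1})$. Since $t_{n+1}\le t_n/2$, we have $t_n\to0$. Define

$$
h=\sum_{j\ge0}\big[(t_j-r_j')u_{k_j}+r_ju_\infty\big],\qquad h_n=g_n+t_nu_\infty .
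$$

The $j$th term of the series has total weight $t_j-t_{j+1}$, so $h\in\mathcal C$.

The difference $h-g_n$ is the sum of the terms with $j\ge n$. It has total weight $t_n$, of which at least $r_n$ is on $u_\infty$. Every function appearing in it lies between $u_n$ and $u_\infty$. Consequently,

$$
h\le h_n\le h+(t_n-r_n)(u_\infty-u_n)\qquad\text{for all } n .
$$

Let $(\epsilon_n)$ be the sequence that property 3 assigns to $h$. Using (A.1), then $h\le h_{n+1}$, and then property 3, we obtain

$$
\tfrac\delta2(t_n-r_n)\le F(h_n)-F(h_{n+1})\le F(h_n)-F(h)\le(t_n-r_n)\epsilon_n .
$$

As $r_n<t_n$, it follows that $\epsilon_n\ge\delta/2$ for every $n$. This contradicts $\epsilon_n\to0$. ∎

## Appendix B. Proof of Theorem 4.3

We use transfinite value iteration, as in [8, 9], and the deterministic model on probability measures from [1, Chapter 9]. The task is to show that the iteration stops at a countable ordinal, where Assumption 3 still applies.

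For $\alpha<\omega_1$, define $v_0=0$, $v_{\alpha+1}=\mathbf Tv_\alpha$, and $v_\alpha=\sup_{\beta<\alpha}v_\beta$ at limit ordinals. By transfinite induction, the family is increasing and

$$
v_\alpha\in\mathcal V,\qquad v_\alpha\le\mathbf Tv_\alpha\le v^*. \tag{B.1}
$$

The successor step follows from Assumption 2, monotonicity and Lemma 3.1. At a countable limit ordinal, $v_\alpha$ is the limit along an increasing cofinal sequence and is bounded by $v^*\le\kappa w$. Hence $v_\alpha\in\mathcal V$ by Assumption 3. Also $v_\beta\le\mathbf Tv_\beta\le\mathbf Tv_\alpha$ for $\beta<\alpha$, so $v_\alpha\le\mathbf Tv_\alpha$, and Lemma 3.1 gives the remaining inequality.

If $v_{\alpha+1}=v_\alpha$ for some $\alpha<\omega_1$, then Assumption 2 and Lemma 3.1 give statements 1 and 2. Each of these implies statement 3. It remains to find such an $\alpha$ in the following two cases.

**Case 1: $v^*$ is Borel.** On the Polish space $Z=\mathcal P(\mathcal S)\times[0,\infty)$, write $(\mu',r')\prec(\mu,r)$ if there is $\nu\in\mathcal P(\mathcal K)$ with state marginal $\mu$ such that

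$$
\mu'=\nu P,\qquad \langle c,\nu\rangle+\gamma r'\le r .
$$

Here $\nu P=\int P(\cdot|s,a)\,\nu(ds,da)$. The relation is a projection of a Borel set, so it is analytic. The set $Z_0=\{(\delta_s,r):0\le r<v^*(s)\}$, where $\delta_s$ is the point mass at $s$, is Borel. Hence the set $Z_*$ of points reached from $Z_0$ by finitely many descending steps, possibly none, is analytic.

The restriction of $\prec$ to $Z_*$ is well-founded. Otherwise there is an infinite descending sequence $(\mu_t,r_t)$ starting at some $(\delta_s,r_0)\in Z_0$, with witnesses $\nu_t$. Disintegrate $\nu_t(ds,da)=\mu_t(ds)\pi_t(da|s)$. On the Borel $\mu_t$-null set where $\pi_t$ is infeasible, replace it by a fixed member of $\Pi$. The strategy $\sigma=(\pi_0,\pi_1,\dots)$ started at $s$ has state-action laws $\nu_t$. Therefore

$$
v_\sigma(s)=\sum_t\gamma^t\langle c,\nu_t\rangle\le r_0<v^*(s),
$$

which is impossible. By Theorem 2.3, some countable ordinal $\bar\alpha$ exceeds every rank on $Z_*$.

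We claim that, for $\alpha<\omega_1$ and $(\mu,r)\in Z_*$,

$$
\langle v_\alpha,\mu\rangle\le r\quad\Longrightarrow\quad\operatorname{rk}(\mu,r)\ge\alpha. \tag{B.2}
$$

We argue by induction on $\alpha$. The case $\alpha=0$ is trivial, and the limit case follows because the family is increasing. Suppose that $\langle v_{\alpha+1},\mu\rangle\le r$. Choose $\pi\in\Pi$ with $\mathbf T_\pi v_\alpha=v_{\alpha+1}$, and put

$$
\nu(ds,da)=\mu(ds)\pi(da|s),\qquad \mu'=\nu P,\qquad r'=\langle v_\alpha,\mu'\rangle .
$$

Then $\langle c,\nu\rangle+\gamma r'=\langle v_{\alpha+1},\mu\rangle\le r$. Thus $r'$ is finite, $(\mu',r')\prec(\mu,r)$, and $(\mu',r')\in Z_*$. The induction hypothesis gives $\operatorname{rk}(\mu',r')\ge\alpha$, so $\operatorname{rk}(\mu,r)\ge\alpha+1$. This proves (B.2).

If $v_{\bar\alpha}(s)<v^*(s)$ for some $s$, then $(\delta_s,v_{\bar\alpha}(s))\in Z_0$ has rank at least $\bar\alpha$, a contradiction. Hence $v_{\bar\alpha}=v^*$, and (B.1) gives $v_{\bar\alpha+1}=v_{\bar\alpha}$.

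**Case 2: $\mathbf Pv$ is lower semicontinuous for all $v\in\mathcal V$.** The sets $O_\alpha=\{(s,a,r):r<[\mathbf Pv_\alpha](s,a)\}$ are open in $\mathcal K\times\mathbb R$ and increase with $\alpha$. Fix a countable base for this space. Whenever $O_{\alpha+1}\ne O_\alpha$, some basic set is contained in $O_{\alpha+1}$ but not in $O_\alpha$. Each basic set does this for at most one $\alpha$. Hence $O_{\alpha+1}=O_\alpha$ for some $\alpha<\omega_1$. Then $\mathbf Pv_{\alpha+1}=\mathbf Pv_\alpha$, and so $v_{\alpha+2}=v_{\alpha+1}$. ∎
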